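# A short proof of the construction principles for general dual-feasible functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rietz, Alves, Valério de Carvalho and Clautiaux gave three principles that extend a maximal dual-feasible function on $[0,1]$ to a maximal one on $\mathbb{R}$, under explicit conditions on their parameters. We prove all three, with the original hypotheses, by testing triples of numbers with sum 1. For the quasi-periodic extension, the test reduces to the fact that a certain integer is 1 or 2. The two extensions with affine tails follow from a single statement, proved by three one-line estimates. We also determine the exact parameter ranges for these extension formulas.

**Keywords:** Integer linear programming; dual-feasible functions; maximality; symmetry.

## 1 Introduction

Dual-feasible functions turn a knapsack constraint into valid inequalities and lower bounds [1, 2]. The standard ones are defined on $[0,1]$. Constraints with coefficients of both signs call for *general* dual-feasible functions, which are defined on $\mathbb{R}$. Conditions for their maximality were given in [7], and Köppe and Wang later obtained a full characterization [3, 4].

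The main result of Rietz, Alves, Valério de Carvalho and Clautiaux in [8] consists of three principles (Propositions 1–3 there) for extending a standard maximal function to a general maximal one. Principle I repeats the function with a vertical shift, while Principles II and III attach affine tails to it. The proofs first restrict the region where superadditivity has to be checked. They then examine five cases for Principle I, six for Principle II, and those six again, with one changed, for Principle III. The constructions also appear in the monograph [1], from which they are quoted without proof in [3]. We know the versions in [1] only through these quotations, and we are not aware of a proof simpler than that of [8].

In this paper, we check the inequality $f(x)+f(y)+f(z)\le1$ for $x+y+z=1$, in which the three arguments play the same role. Two observations make the check short.

* In Principle I, we split numbers into an integer and a remainder in a way that commutes with $x\mapsto1-x$. The two branches of the definition become one formula, and the three remainders can only add up to 1 or 2.
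* In Principles II and III, the different hypotheses serve to bound one and the same constant $p_0$. A single proof therefore covers both, and it reaches parameter values that neither principle allows.

The invariance behind the three-term inequality is known. It is used, in the form of the substitution $y\mapsto1-x-y$, in [8, proofs of Theorem 1(d) and Proposition 4] and [3, proof of Theorem 2.1], and it is familiar from the theory of group polyhedra. Our contribution is its combination with the two observations above.

Section 2 contains the definitions and the three-term criterion. It also proves the known background facts, including Theorem 1 of [8], so that no argument depends on an outside result. The construction principles are proved in Section 3. Section 4 gives examples, and Section 5 concludes.

## 2 General dual-feasible functions

Throughout, $D$ is $[0,1]$ or $\mathbb{R}$. Lists are finite, and they may be empty or contain repetitions. The *$f$-value* of a list $x_1,\dots,x_n$ is $\sum_i f(x_i)$.

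**Definition 1.** *A function $f:D\to D$ is a* dual-feasible function (DFF) *if every list in $D$ with sum at most 1 has $f$-value at most 1. It is* maximal *(an MDFF) if no other DFF $h:D\to D$ satisfies $h\ge f$. We add the word* general *when $D=\mathbb{R}$.*

We call $f$ *symmetric* if $f(x)+f(1-x)=1$ for all $x\in D$, or equivalently for all $x\in D$ with $x\le1/2$. We call it *superadditive* if $f(x)+f(y)\le f(x+y)$ whenever $x,y,x+y\in D$. For a symmetric $f:\mathbb{R}\to\mathbb{R}$ we have $f(x+y)=1-f(1-x-y)$, so superadditivity is the same as

$$f(x)+f(y)+f(z)\le1\quad\text{whenever }x+y+z=1. \tag{1}$$

The next lemma is the sufficient condition of [7] in this form.

**Lemma 1.** *If $f:\mathbb{R}\to\mathbb{R}$ is symmetric, is nonnegative on $[0,\infty)$ and satisfies (1), then it is a general MDFF.*

*Proof.* If $s=\sum_i x_i\le1$, superadditivity gives $\sum_i f(x_i)\le f(s)=1-f(1-s)\le1$. If $h\ge f$ is a general DFF, then $h(x)\le1-h(1-x)\le1-f(1-x)=f(x)$ for all $x$. □

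Apart from Lemma 1, Section 3 needs only the classical fact that an MDFF on $[0,1]$ is symmetric and vanishes at 0 [1, Theorem 2.1]. This fact is taken from [2, 6] without proof in [8]. A reader who accepts it can go directly to Section 3. For completeness, we prove it by the usual device of raising a single value.

**Lemma 2.** *Let $f:D\to D$ be an MDFF.*

*(i) For $x\in D$, every list in $D$ with sum at most $x$ has $f$-value at most $f(x)$. Moreover, $f(0)=0$.*

*(ii) If $D=[0,1]$, then $f$ is symmetric.*

*Proof.* (i) Suppose that such a list $L$ has $f$-value $c>f(x)$. Let $h$ be $f$ with its value at $x$ raised to $c$; note that $c\le1$ if $D=[0,1]$. In any list, substitute $L$ for each occurrence of $x$. The sum does not increase, and the $f$-value of the new list is the $h$-value of the old one. Thus $h$ is a DFF, contrary to maximality. The empty list now gives $f(0)\ge0$. Since $nf(0)\le1$ for all $n$, we get $f(0)=0$.

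(ii) Fix $x\ge1/2$. Put $c=1-f(1-x)$ if $x>1/2$, and $c=1/2$ if $x=1/2$. Dual feasibility gives $c\ge f(x)$ and $c+f(1-x)\le1$. Let $h$ be $f$ with the value $c$ at $x$, and take a list with sum at most 1. If it contains $x$ exactly once, its $h$-value is at most $c+f(1-x)\le1$ by (i). If it contains $x$ more often, it consists of $1/2$, $1/2$ and zeros, and its $h$-value is 1. Hence $h$ is a DFF, and $f(x)=c$ by maximality. □

These lemmas also yield the conditions of [7] that are recalled as Theorem 1 in [8].

**Theorem 1** ([7]). *For $f:\mathbb{R}\to\mathbb{R}$, consider the conditions (C1) $f(0)=0$; (C2) $f$ is superadditive; (C3) $f\ge0$ on $(0,\varepsilon)$ for some $\varepsilon>0$; (C4) $f$ is symmetric.*

*(a) Conditions (C1)–(C4) imply that $f$ is a general MDFF.*

*(b) Every general MDFF satisfies (C1)–(C3), whereas (C4) may fail.*

*(c) Conditions (C1)–(C3) imply that $f$ is nondecreasing.*

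*(d) Under (C4), superadditivity for the pairs with $x\le y\le(1-x)/2$ implies (C2).*

*Proof.* (c) For $x>0$ and large $n$, we have $f(y+x)\ge f(y)+nf(x/n)\ge f(y)$.

(a) By (c) and (C1), $f\ge0$ on $[0,\infty)$, so Lemma 1 applies.

(b) Use Lemma 2(i) with lists of length two and zero. The zero function violates (C4) but is maximal: a general DFF $h\ge0$ satisfies $nh(x)\le nh(x)+h(-nx)\le1$ for all $n$, so $h=0$.

(d) In (1) we may assume $x\le y\le z=1-x-y$, which is the stated range. □

## 3 Construction principles

In this section, $g:[0,1]\to[0,1]$ is an MDFF. We use only that $g$ is dual-feasible and symmetric, with $g(0)=0$ and hence $g(1)=1$.

### 3.1 Principle I

For $b\in\mathbb{R}$, the quasi-periodic extension of $g$ is

$$f(x):=\begin{cases}b\lfloor x\rfloor+g(x-\lfloor x\rfloor),&\text{if }x<1,\\ 1-f(1-x),&\text{if }x\ge1.\end{cases}\tag{2}$$

Put

$$b_0:=\sup\{g(u)+g(v)-g(u+v-1):\ u,v\in[0,1],\ u+v\ge1\}.$$

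**Proposition 1** ([8, Proposition 1]). *We have $1\le b_0\le2$. For every $b\ge b_0$, the function (2) is a general MDFF that extends $g$.*

*Proof.* With $w=2-u-v$, symmetry gives $g(u+v-1)=1-g(w)$. Therefore

$$1+b_0=\sup\{g(u)+g(v)+g(w):\ u,v,w\in[0,1],\ u+v+w=2\}.\tag{3}$$

This supremum is at most 3, and the triple $(1,1,0)$ shows that it is at least 2.

Split each real number as $x=n+u$ with $n\in\mathbb{Z}$, choosing the *remainder*

$$u\in[0,1)\ \text{ if }x<1,\qquad u\in(0,1]\ \text{ if }x>0.$$

The two rules agree on $(0,1)$, and the splitting of $1-x$ is $-n+(1-u)$. Since $1-\bigl(-bn+g(1-u)\bigr)=bn+g(u)$, both branches of (2) read

$$f(x)=bn+g(u).$$

Thus $f$ extends $g$, is symmetric, and is nonnegative on $[0,\infty)$.

Let $x+y+z=1$, with remainders $u,v,w$. Then $s=u+v+w$ is an integer, and

$$f(x)+f(y)+f(z)=g(u)+g(v)+g(w)-b(s-1).$$

One of $x,y,z$ is positive, so $s>0$. One of them is less than 1, so $s<3$. The right-hand side is at most 1 for $s=1$ because $g$ is a DFF, and for $s=2$ by (3). Lemma 1 completes the proof. □

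**Remark 1.** The condition $b\ge b_0$ is also necessary for (2) to be a general DFF. Let $u,v,w\in[0,1]$ have sum 2, labelled so that $w<1$. The list $u,v,w-1$ has sum 1 and $f$-value $g(u)+g(v)+g(w)-b$. If all these values are at most 1, then $b\ge b_0$ by (3).

### 3.2 Principles II and III

For $t,p\in\mathbb{R}$, the extension of $g$ with affine tails is

$$f(x):=\begin{cases}tx+1-p,&\text{if }x<0,\\ g(x),&\text{if }0\le x\le1,\\ tx+p-t,&\text{if }x>1.\end{cases}\tag{4}$$

The role of $b_0$ is now played by

$$p_0:=\sup\{g(u)+g(v)-t(u+v-1):\ u,v\in[0,1],\ u+v\ge1\}.\tag{5}$$

**Proposition 2.** *Suppose that $g(x)\le tx$ for all $x\in[0,1]$. Then $1\le p_0\le t$, and the function (4) is a general MDFF for every $p\in[p_0,t]$.*

*Proof.* The pair $(u,v)=(1,0)$ gives $p_0\ge1$, and $g(u)+g(v)\le t(u+v)$ gives $p_0\le t$. As $1\le p\le t$, we read off from (4) that $f$ is symmetric, that $f\ge0$ on $[0,\infty)$, and that $f(x)\le tx$ on $\mathbb{R}$.

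Let $x+y+z=1$ with $x\le y\le z$.

1. If $x\ge0$, all three numbers lie in $[0,1]$, and (1) holds because $g$ is a DFF.
2. If $x<0$ and $z>1$, then $f(x)+f(y)+f(z)\le(tx+1-p)+ty+(tz+p-t)=1$.
3. If $x<0$ and $z\le1$, then $y+z=1-x>1$, so $y,z\in[0,1]$, and (5) gives $g(y)+g(z)\le p-tx=1-f(x)$.

Lemma 1 completes the proof. □

**Corollary 1** ([8, Propositions 2 and 3]).

*(II) If $|g(x)-g(y)|\le t|x-y|$ for all $x,y\in[0,1]$, then $t\ge1$, and (4) is a general MDFF for every $p\in[1,t]$.*

*(III) If $g(x)\le tx$ for all $x\in[0,1]$, then $t\ge1$, and (4) with $p=t$ is a general MDFF.*

*Proof.* Part (III) is the case $p=t$ of Proposition 2. In (II), taking $y=0$ gives $g(x)\le tx$. For $u,v\in[0,1]$ with $u+v\ge1$,

$$g(u)+g(v)=1+g(u)-g(1-v)\le1+t(u+v-1).$$

Hence $p_0=1$, and Proposition 2 applies. □

**Remark 2.** The conditions of Proposition 2 are also necessary. Suppose that (4) is a general DFF for some $t,p\in\mathbb{R}$. The function $|f(x)-tx|$ is bounded, say by $M$. From $nf(x)+f(-nx)\le1$ we get $n(f(x)-tx)\le1+M$ for all $n\ge1$. Thus $f(x)\le tx$ on $\mathbb{R}$, which means that $g(x)\le tx$ on $[0,1]$ and $1\le p\le t$. For $u+v=1$, the expression in (5) equals $1\le p$. For $u+v>1$, the list $u,v,1-u-v$ shows that it is at most $p$. Hence $p\ge p_0$.

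## 4 Examples

Consider the following MDFF, implicit in [5] and denoted $f_{MT,0}(\cdot\,;1/4)$ in [8]:

$$g(x)=\begin{cases}0,&\text{if }0\le x<1/4,\\ x,&\text{if }1/4\le x\le3/4,\\ 1,&\text{if }3/4<x\le 1.\end{cases}$$

The excess $g(x)-x$ is always less than $1/4$, and it can be positive only for $x>3/4$.

### 4.1 From Principle I

Among three numbers in $[0,1]$ with sum 2, at most two exceed $3/4$. The supremum in (3) is therefore at most $5/2$, and this value is approached as $u=v\downarrow3/4$. So $b_0=3/2$, in agreement with [8, Proposition 4]. The function (2) is a general MDFF exactly when $b\ge3/2$.

### 4.2 Beyond Principles II and III

Take $t=2$, so that $g(x)\le tx$. If both $u$ and $v$ exceed $3/4$, the expression in (5) is less than 1. Otherwise it is at most

$$u+v+\tfrac14-2(u+v-1)\le\tfrac54,$$

and $5/4$ is approached for $v=1/4$ and $u\downarrow3/4$. Hence (4) is a general MDFF exactly when $5/4\le p\le2$. Principle III gives only $p=2$ for this slope, and Principle II does not apply because $g$ is discontinuous.

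## 5 Conclusions

The three construction principles of [8] follow from one inequality on triples with sum 1. Its verification takes two cases for the quasi-periodic extension and three for both affine extensions together. The resulting conditions are exact. For an MDFF $g$ on $[0,1]$, formula (2) gives a general MDFF if and only if $b\ge b_0$. Formula (4) gives one if and only if $g(x)\le tx$ on $[0,1]$ and $p_0\le p\le t$.
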